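# Exact $\mathbb{L}_p$ error limits for leader–node filters with frequent hand–offs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In leader node tracking the filter passes from sensor to sensor, and each pass compresses it to a finite message. Existing analyses bound the damage done by particular compression methods. This paper determines the smallest error attainable by any method, in the limit of a high hand–off rate $q$, for a signal observed through $m$ channels in white Gaussian noise. Only moment conditions are imposed on the signal. Let $k\le m$ be an integer, and let the permitted message length lie above $\frac k2\log_2q$ and below $\frac{k+1}2\log_2q$ bits, with both margins tending to infinity. Then the optimal $\mathbb{L}_p$ error on a finite horizon converges to that of a tracker which has unlimited memory but reads only $k$ adaptively chosen linear combinations of the channels at a time. The limiting error is therefore a staircase function of the message length. A limit on the mean message length corresponds in the same way to a limit on the mean number of channels. For irreducible finite–state Markov signals and periodic hand–offs, the staircase also holds for the long–run average error.**

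Keywords: Tracking, leader node, finite memory, sensor selection, Fisher information.

## I. Introduction

A sensor network can save energy by letting one node near the target run the filter. When the target moves on, this leader sends a summary of its knowledge to a successor. Information omitted from the summary is lost to every later leader. The designer must therefore decide how long the messages should be, and needs to know what is lost when they are shorter.

The question is hardest when hand–offs are frequent. Each leader then adds little information, and compression can erase it immediately. We study this regime and allow arbitrary encodings, including particles, mixtures, and time–varying or variable–length codes.

We find that, at hand–off rate $q$, each $\frac12\log_2q$ bits of message are worth one sensor channel, and a remaining fraction of that length is asymptotically worth nothing. For example, messages of $0.99\log_2q$ bits give the same limiting error as messages of $0.51\log_2q$ bits. Both are equivalent to reading one optimally steered channel.

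### A. Related Work and Contributions

Leader node tracking was proposed in [1], and its communication cost was examined in [2]. Oreshkin and Coates [3], the starting point of this paper, bounded the weak sense $\mathbb{L}_p$ error caused by subsampling and by greedy mixture fitting. They obtained time–uniform bounds under mixing conditions in [4]. These are upper bounds for two algorithms, and they leave open what another encoding could achieve. They also separate approximation error from sensor selection [5]. We show that, for frequent hand–offs, optimal approximation is itself a sensor selection problem.

The closest lower bounds come from inference with finite memory [6], [7]. Braverman, Garg and Woodruff [8] proved that computing the majority of $n$ random bits with large constant advantage needs $\Omega(\log n)$ bits of memory, and extended this to multiple copies. Braverman, Garg and Zamir [9] found the number of bits needed to detect a coin's bias, up to constant factors. These results give the order of the memory needed for success. Our contribution is the exact limiting performance of a memory that is too small, for peak and mean length constraints, outside transition windows of bounded width.

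The main step is to show that a hand–off scheme defines measures satisfying a parabolic equation, and that short messages force one of them to concentrate. De Philippis and Rindler [10] showed that differential constraints restrict the singular part of a measure. Arroyo-Rabasa, De Philippis, Hirsch and Rindler [11] obtained dimension estimates by projection. Lemma 1 adapts their singular integral and projection arguments. Concentrating sequences are also the subject of the proof of the vanishing mass conjecture by Gennaioli and Rindler [12]. We need a parabolic statement for sequences that is sensitive to the dimension of concentration, and we prove it in Lemma 2. We also use the standard devices of randomly shifted grids, Lindeberg replacement, and smoothing of a value function as in [13].

### B. Paper Organization

Section II gives the model. Section III defines the two classes of trackers and states the results. Section IV contains the proofs. Section V discusses consequences and limitations, and Section VI concludes.

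## II. Analysis Framework and Terminology

We work in continuous time, so that the hand–off rate can vary while the tracking problem stays fixed. The signal $X$ is a measurable process, not necessarily Markov. The measurements are

$$dY_t=g_t(X_t)\,dt+dW_t,\qquad Y_0=0,\tag{1}$$

where $W$ is a standard Brownian motion in $\mathbb R^m$, independent of $X$. We estimate a scalar or vector test function $h_t(X_t)$. Fix $1\le p<\infty$ and a horizon $T$, and assume

$$\mathbb E\int_0^T\big(|g_t(X_t)|^2+|h_t(X_t)|^p\big)\,dt<\infty.\tag{2}$$

The *risk* of an estimate $\widehat h$ is the $p$th power of its $\mathbb L_p$ error:

$$\mathrm{risk}=\frac1T\,\mathbb E\int_0^T|h_t(X_t)-\widehat h_t|^p\,dt.$$

For each $q$, hand–offs occur at deterministic times $0=t_0<\dots<t_n=T$ satisfying

$$n\le C_0q,\qquad\sum_{i=1}^n(t_i-t_{i-1})^2\le C_0/q,\tag{3}$$

with $C_0$ independent of $q$. Periodic hand–offs of rate $q$ satisfy (3). Remark 1 treats Poisson times.

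Throughout, $\log$ has base two, and limits are taken as $q\to\infty$ unless stated otherwise. Constants $C$ do not depend on $q$. For matrices, $a:b=\operatorname{tr}(a^Tb)$, $|a|^2=a:a$, and $\preceq$ is the semidefinite order. The operators $\nabla$, $\nabla^2$ and $\Delta$ act on the spatial variable.

## III. Leader Node Filter Error Limits

### A. Filter Descriptions

Both kinds of tracker may use arbitrary measurable, time–dependent rules. They may also use a common random seed independent of $(X,W)$.

*Hand–off scheme:* Leader $i$ serves during $[t_{i-1},t_i)$. It receives a finite binary string $M_{i-1}$, where $M_0$ is empty, and observes the increments of all $m$ channels during its service. From these data it produces $\widehat h_t$ causally and forms the next string $M_i$.

Write $|M|$ for the length of a string, and put $M(t)=M_{i-1}$ on $[t_{i-1},t_i)$ and $M(T)=M_n$. The *load* of the scheme is its normalized mean message length,

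$$\mathrm{load}=\frac1T\,\mathbb E\int_0^T\frac{2|M(t)|}{\log q}\,dt.$$

The two filters of [3], run on samples of (1), are hand–off schemes once their particles or parameters are encoded in bits.

*$k$–channel policy:* A single tracker with unlimited memory fixes a finite grid $0=s_0<\dots<s_N=T$. At time $s_j$ it uses its earlier readings to choose an orthogonal projection $\Pi_j$ of $\mathbb R^m$ of rank at most $k$. At time $s_{j+1}$ it reads $\Pi_j(Y_{s_{j+1}}-Y_{s_j})$. Its estimates depend on the readings received so far. Its *load* is the mean rank,

$$\mathrm{load}=\frac1T\,\mathbb E\sum_j(s_{j+1}-s_j)\operatorname{rank}\Pi_j.$$

Fix a price $\beta\ge0$, and call $\mathrm{risk}+\beta\cdot\mathrm{load}$ the *cost*. Let $J_q(B)$ be the infimum of the cost over hand–off schemes whose messages have at most $B$ bits. Let $J^*(k)$ be its infimum over $k$–channel policies.

For $\beta=0$, the value $J^*(0)$ is the optimal risk without measurements. By martingale convergence along dyadic grids, $J^*(m)$ is the risk of the exact filter.

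### B. Main Results

For $k\in\{0,\dots,m\}$, we say that a budget $B_q\ge0$ has *level* $k$ if

$$B_q-\tfrac k2\log q\to+\infty,\qquad B_q-\tfrac{k+1}2\log q\to-\infty.\tag{4}$$

The first condition is omitted when $k=0$, and the second when $k=m$.

**Theorem 1.** *Assume (1)–(3). If $B_q$ has level $k$, then for every $\beta\ge0$,*

$$\lim_{q\to\infty}J_q(B_q)=J^*(k).$$

Transmission energy depends on the mean message length, and the next result constrains it directly.

**Corollary 1.** *Under the same assumptions, fix $r>0$. The optimal risk of hand–off schemes with at most $B_q$ bits per message and load at most $r$ converges to the optimal risk of $k$–channel policies with load at most $r$.*

The next theorem takes the horizon to infinity before $q$.

**Theorem 2.** *Let $X$ be a stationary irreducible Markov chain on a finite set, let $g$ and $h$ be independent of time, and let $t_i=i/q$ with $q$ an integer. Let $\bar J_q(B)$ be the infimum, over schemes with at most $B$ bits per message, of the upper limit of the cost as $T\to\infty$. Then $J^*(k)$ has a limit $\bar J^*(k)$ as $T\to\infty$ through the integers. If $B_q$ has level $k$, then $\bar J_q(B_q)\to\bar J^*(k)$.*

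The lower bounds in these results rest on the following inequality. Given any sequence $\omega_q\to\infty$ of positive numbers, define

$$\kappa(M)=\min\left\{m,\left\lfloor\frac{2|M|+\omega_q}{\log q}\right\rfloor\right\}.\tag{5}$$

**Theorem 3.** *Let $T=1$ and $g=0$. Uniformly over schedules satisfying (3) and over all hand–off schemes,*

$$\mathbb E\,\big|\mathbb E[Y_1\mid M_n,\mathrm{seed}]\big|^2\le\mathbb E\int_0^1\kappa(M(t))\,dt+o(1).\tag{6}$$

The left side is the trace of the Fisher information, at zero drift, that the last message carries about a constant drift. The integer part in (5) produces the staircase.

## IV. Error Analysis and Proofs

### A. Concentration Forces a Loss of Rank

For $z=(t,x)$ put $\|z\|=\max(|t|^{1/2},|x|_\infty)$, and let $\mathcal B(z,r)$ denote the closed ball in this metric. A *box* $Q$ of side $\ell=\ell(Q)$ is a translate of $[0,\ell^2)\times[0,\ell)^m$.

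Let $\mu$ be a finite positive measure and $A$ a finite measure with positive semidefinite $m\times m$ values. Call $(\mu,A)$ *admissible* on an open set $O$ if

$$\int(2\partial_t\varphi+\Delta\varphi)\,d\mu=\int\nabla^2\varphi:dA\qquad\text{for all }\varphi\in C_c^\infty(O).\tag{7}$$

Admissibility is preserved by translations, by dilations $(t,x)\mapsto(\ell^2t,\ell x)$, and by multiplying both measures by one positive constant.

Let $\Gamma$ be the causal fundamental solution of $\Delta-2\partial_t$ on $\mathbb R^{1+d}$, a multiple of the heat kernel. Both $\Gamma$ and $\nabla\Gamma$ are locally in $L^s$ for $1<s<(d+2)/(d+1)$. For a smooth compactly supported matrix field $G$, set $\mathcal TG=\sum_{i,j}\partial_i\partial_j\Gamma*G_{ij}$. We use the classical weak type estimate for parabolic singular integrals [14], [15]:

$$\mathrm{Leb}\{|\mathcal TG|>u\}\le C\|G\|_1/u.\tag{8}$$

The kernel $\nabla^2\Gamma$ is smooth off the origin and parabolically homogeneous of degree $-(d+2)$. Hence, if $G$ has integral zero and support in $\mathcal B(z,r)$, the mean value theorem gives

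$$\int_{\mathcal B(z,\rho r)^c}|\mathcal TG|\le C\|G\|_1/\rho,\qquad\rho\ge2.\tag{9}$$

**Lemma 1.** *Let $1\le d\le m$. Let $(\mu_q,A_q)$ be measures on the unit box, admissible on its interior. Suppose that $\mu_q$ is a probability measure and that $\inf_q\mu_q(K)>0$ for a compact subset $K$ of the interior. Let $\mathcal P_q$ be a finite family of disjoint sub-boxes, and let $R_q$ be the rest of the unit box. If a symmetric matrix $a$ satisfies*

$$\sum_{Q\in\mathcal P_q}\Big(\ell(Q)^{d+2}+|A_q(Q)-a\mu_q(Q)|\Big)+\mu_q(R_q)+\operatorname{tr}A_q(R_q)\to0,\tag{10}$$

*then $I-a$ has fewer than $d$ positive eigenvalues.*

*Proof:* Suppose otherwise. Choose a $d\times m$ matrix $P$ with $P(I-a)P^T=I_d$, and put $\pi(t,x)=(t,Px)$. Choose a smooth $0\le\chi\le1$ that equals one on $K$ and has compact support in the interior of the unit box.

By (10), the measures $F_q=A_q-a\mu_q$ have bounded total variation. Equation (7) becomes

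$$\int\big(2\partial_t\varphi+(I-a):\nabla^2\varphi\big)\,d\mu_q=\int\nabla^2\varphi:dF_q.$$

Insert $\varphi=\chi\cdot(\psi\circ\pi)$, where $\psi$ is a test function on $\mathbb R^{1+d}$. For the push-forwards $\nu_q=\pi_\#(\chi\mu_q)$ and $G_q=\pi_\#(\chi PF_qP^T)$, we obtain

$$(\Delta-2\partial_t)\nu_q=\sum_{i,j}\partial_i\partial_j(G_q)_{ij}+\operatorname{div}\alpha_q+\alpha_q'.$$

The measures $\alpha_q,\alpha'_q$ collect the terms with a derivative on $\chi$. All these measures have bounded total variation and support in a fixed compact set.

Convolve them with a smooth probability density supported in $\mathcal B(0,\min_Q\ell(Q))$, keeping the same names. Convolution with $\Gamma$ then gives

$$\nu_q=\mathcal TG_q+f_q,\tag{11}$$

where $f_q=\Gamma*(\operatorname{div}\alpha_q+\alpha'_q)$ is bounded in $L^s_{\rm loc}$ for some $s>1$.

Pick $z_Q\in\pi(Q)$ for each $Q\in\mathcal P_q$. The contributions of $Q$ to $\nu_q$ and $G_q$ are supported in $\mathcal B(z_Q,C\ell(Q))$. By (10), the total volume of these balls tends to zero. The mass of $\nu_q$ outside them is at most $\mu_q(R_q)$. Thus $\nu_q\to0$ in Lebesgue measure.

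Next,

$$\Big|\int_Q\chi\,dF_q\Big|\le|F_q(Q)|+C\ell(Q)\,|F_q|(Q),$$

and the sum of these quantities tends to zero. Subtract from the contribution of each $Q$ to $G_q$ a mollified point mass at $z_Q$ with the same integral. This gives

$$G_q=\sum_QG_Q+G'_q,\qquad\sum_Q\|G_Q\|_1\le C,\qquad\|G_q'\|_1\to0,\tag{12}$$

where $G_Q$ has integral zero and support in $\mathcal B(z_Q,C\ell(Q))$.

By (8), $\mathcal TG'_q\to0$ in measure. For fixed $\rho$, the union of the balls enlarged by the factor $\rho$ has volume tending to zero. Outside this union, (9) bounds the $L^1$ norm of $\sum_Q\mathcal TG_Q$ by $C/\rho$. Since $\rho$ is arbitrary, $\mathcal TG_q\to0$ in measure. By (11), $f_q\to0$ in measure. Its $L^s$ bound then gives $f_q\to0$ in $L^1_{\rm loc}$.

Finally, take $\zeta\in C_c^\infty$ equal to one on the supports of all $\nu_q$. Then

$$\mu_q(K)\le\int\zeta\nu_q=\int G_q:\mathcal T^*\zeta+\int\zeta f_q.$$

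The field $\mathcal T^*\zeta$ is fixed and smooth, so the first term on the right tends to zero by (12) and $\max_Q\ell(Q)\to0$. The second also tends to zero. This contradicts $\inf_q\mu_q(K)>0$. ■

Lemma 1 requires an almost constant ratio $A/\mu$. We now remove this requirement.

Let $\mathbb S=(0,1)\times\mathbb R^m$. Let $\mu$ be a probability measure on $\mathbb S$ with positive density and uniform time marginal, and let $A$ be carried by $\mathbb S$. Translate the nested grids of boxes of sides $2^{-j}$, $j\ge0$, by one vector drawn uniformly from $[0,1)^{1+m}$. Independently draw $z\sim\mu$, and let $Q_j$ be the box of side $2^{-j}$ containing $z$. Then

$$a_j=A(Q_j)/\mu(Q_j)\tag{13}$$

is a positive semidefinite martingale with mean $A(\mathbb S)$. Its filtration $\mathcal F_j$ is generated by the translation and $Q_j$.

**Lemma 2.** *Let $(\mu_q,A_q)$ be such pairs, admissible on $\mathbb S$, with $\operatorname{tr}A_q(\mathbb S)\le m$. Let $1\le d\le m$, and let $E_q$ be a union of $N_q$ balls of radius $r_q$, where $N_qr_q^{d+2}\to0$. Then for every $\delta>0$,*

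$$\mathbb P\big\{z\in E_q,\text{ and for every }j,\ I-a_j\text{ has at least }d\text{ eigenvalues above }\delta\big\}\to0.$$

*Proof:* Suppose that along a subsequence the probability is at least $4c>0$. Then $N_q\ge1$ and $r_q\to0$. By Doob's inequality, the event retains probability at least $3c$ when we also require $\sup_j\operatorname{tr}a_j\le m/c$. We will find boxes that contradict Lemma 1. Put $D=d+2$.

*Step 1: choice of two density levels.* Let $\Theta_j=2^{jD}\mu_q(Q_j)$, and choose $j_q$ with $r_q\le2^{-j_q}<2r_q$. Each ball of $E_q$ meets a bounded number of boxes of this generation. Therefore

$$\mathbb P\{z\in E_q,\ \Theta_{j_q}\le\lambda\}\le C\lambda N_qr_q^D.\tag{14}$$

Let $H(\lambda)$ be the event that $\Theta_j>\lambda$ for some $j\le j_q$. Let $\tau(\lambda)$ be the first such $j$, or $j_q$ if there is none. With the convex function $\Phi(a)=(1+|a|^2)^{1/2}$, define

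$$\psi_q(\lambda)=\mathbb E\,\Phi(a_{\tau(\lambda)})-\mathbb P(H(\lambda)).$$

This function is nondecreasing and takes values in $[0,1+m]$. Pass to a subsequence on which it converges at every integer. We can then choose $\lambda=\lambda_q\to\infty$ so slowly that

$$\psi_q(\lambda^2)-\psi_q(\lambda)\to0,\qquad\lambda^2N_qr_q^D\to0.\tag{15}$$

Write $\tau=\tau(\lambda^2)$. By (14), the event $\{z\in E_q\}\setminus H(\lambda^2)$ has probability tending to zero.

*Step 2: boxes with mass away from their boundary.* Fix an integer $w\ge2$ with $4(m+1)2^{-w}\le c$. Let $Q^-$ consist of the points of $Q$ whose coordinates lie in $[2^{-w},1-2^{-w}]$ after $Q$ is rescaled to the unit box. Call $Q$ *regular* if

$$\mu_q(Q^-)>\lambda\ell(Q)^D,\qquad\mu_q(Q)\le2^{wD}\lambda\ell(Q)^D.\tag{16}$$

Let $\sigma$ be the minimum of $\tau$ and the first $j$ for which $Q_j$ is regular. Then $\tau(\lambda)\le\sigma\le\tau$, and $H(\lambda)$ holds on $\{\sigma<\tau\}$. We claim that, once $\lambda\ge2^{wD}$,

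$$\mathbb P\big(H(\lambda^2)\cap\{\sigma=\tau\}\big)\le c.\tag{17}$$

Let $i(z)$ be the least integer $i\ge0$ such that

$$\mu_q(\mathcal B(z,2^{-i}))>\lambda2^{(w-i)D}.$$

It does not depend on the translation, and it exceeds $w$. Since $Q_j\subset\mathcal B(z,2^{-j})$, we have $\Theta_j\le2^{wD}\lambda$ for $j<i(z)$. In particular $i(z)\le\tau$ on $H(\lambda^2)$.

Given $z$ with $i(z)$ finite, put $j=i(z)-w$. The relative position of $z$ in $Q_j$ is uniform. Hence $\mathcal B(z,2^{-i(z)})\subset Q_j^-$ except with probability at most $4(m+1)2^{-w}$. When this inclusion holds, $Q_j$ satisfies (16). This proves (17).

*Step 3: selection of one box.* Define the $\mathcal F_\sigma$–measurable event

$$\mathcal G=\{\sigma<\tau,\ Q_\sigma\subset\mathbb S,\ \operatorname{tr}a_\sigma\le m/c,\ I-a_\sigma\text{ has at least }d\text{ eigenvalues above }\delta\}.$$

Regular boxes have side at most $\lambda^{-1/D}$, and the time marginal is uniform. The condition $Q_\sigma\subset\mathbb S$ therefore removes probability $o(1)$. Steps 1 and 2 give $\mathbb P(\mathcal G)\ge c$ for large $q$.

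Consider the nonnegative variable

$$Z=\big[\Phi(a_\tau)-\Phi(a_\sigma)-\Phi'(a_\sigma):(a_\tau-a_\sigma)\big]+\mathbf 1_{H(\lambda)\setminus H(\lambda^2)}.$$

Optional stopping and (15) give $\mathbb EZ\le\psi_q(\lambda^2)-\psi_q(\lambda)\to0$. For each large $q$ we can thus fix a translation and a value $Q^*$ of $Q_\sigma$ on which $\mathcal G$ holds, such that the $\mu_q$–average of $Z$ over $Q^*$ tends to zero.

The value $a^*$ of $a_\sigma$ on $Q^*$ is bounded. Since $\Phi$ is convex with positive definite Hessian, the bracket in $Z$ is at least a fixed multiple of $\min(|a_\tau-a^*|,|a_\tau-a^*|^2)$. Hence the average of $|a_\tau-a^*|$ over $Q^*$ tends to zero. So does the fraction of the mass of $Q^*$ on which $H(\lambda^2)$ fails.

The values of $Q_\tau$ partition $Q^*$ into finitely many boxes. Let $\mathcal P_q$ consist of those with $\Theta_\tau>\lambda^2$. By (16),

$$\sum_{Q\in\mathcal P_q}\ell(Q)^D\le\frac{\mu_q(Q^*)}{\lambda^2}\le\frac{2^{wD}}{\lambda}\,\ell(Q^*)^D.$$

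Rescale $Q^*$ to the unit box, divide both measures by $\mu_q(Q^*)$, and pass to a subsequence with $a^*\to a$. The preceding estimates give (10). By (16), a fixed compact subset of the interior has mass at least $2^{-wD}$. But $I-a$ has $d$ eigenvalues at least $\delta$, contrary to Lemma 1. ■

### B. Information Retained by the Messages

*Proof of Theorem 3:* Conditioning on the seed reduces the claim to deterministic rules. To obtain uniformity, take an arbitrary sequence of schedules and schemes. Define

$$S_i=\mathbb E[Y_{t_i}\mid M_i],\qquad e_i=S_{i-1}+Y_{t_i}-Y_{t_{i-1}}-S_i.$$

The variable $S_i+e_i$ is the conditional mean of $Y_{t_i}$ given all the data of leader $i$. Hence $\mathbb E[e_i\mid M_i]=0$, and orthogonality gives

$$\mathbb E|S_n|^2=m-\sum_{i=1}^n\mathbb E|e_i|^2.\tag{18}$$

Put $\xi_t=S_{i-1}+Y_t-Y_{t_{i-1}}$ for $t\in[t_{i-1},t_i)$. Let $u$ be an independent uniform time, and let $\mu$ be the law of $z=(u,\xi_u)$. It has positive density on $\mathbb S$. Define

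$$A(\cdot)=\sum_{i=1}^{n-1}\mathbb E\int_0^12(1-s)\,e_ie_i^T\,\mathbf 1\{(t_i,S_i+se_i)\in\cdot\}\,ds.$$

For $\varphi\in C_c^\infty(\mathbb S)$, Itô's formula on each service interval and Taylor's formula at each hand–off give

$$\int(\partial_t\varphi+\tfrac12\Delta\varphi)\,d\mu=\sum_{i=1}^{n-1}\mathbb E[\varphi(t_i,S_i+e_i)-\varphi(t_i,S_i)]=\tfrac12\int\nabla^2\varphi:dA.$$

The first order Taylor terms vanish because $\mathbb E[e_i\mid M_i]=0$. Thus $(\mu,A)$ is admissible, and (18) gives

$$\mathbb E|S_n|^2\le m-\operatorname{tr}A(\mathbb S).\tag{19}$$

Fix $k<m$. At most $2q^{(k+1)/2}2^{-\omega_q/2}$ strings have $\kappa(M)\le k$. For every $i$, and every such value of $M_{i-1}$ having positive probability, take the ball of radius $r_q=\rho/\sqrt q$ centred at $(t_{i-1},S_{i-1})$. Let $E_q$ be the union of these $N_q$ balls. Then

$$N_qr_q^{k+3}\le2C_0\rho^{k+3}2^{-\omega_q/2}\to0$$

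if $\rho=\rho_q\to\infty$ slowly enough.

By (3), the service intervals longer than $\rho/q$ have total length at most $C_0/\rho$. Applying Chebyshev's inequality on the other intervals gives

$$\mathbb P\{\kappa(M(u))\le k,\ z\notin E_q\}\le(C_0+m)/\rho\to0.$$

Fix $\delta>0$, and put $\Sigma_j=(1-\delta)I-a_j$, with $a_j$ as in (13). Let $d_j$ be the smallest number of positive eigenvalues among $\Sigma_0,\dots,\Sigma_j$. Set $d_{-1}=m$ and $d_\infty=\lim_jd_j$. Lemma 2 with $d=k+1$ shows that

$$\mathbb P\{\kappa(M(u))=k,\ d_\infty>k\}\to0.$$

Summing over $k<m$ yields

$$\mathbb E\,d_\infty\le\mathbb E\,\kappa(M(u))+o(1).\tag{20}$$

Let $\operatorname{top}_s(\Sigma)$ be the sum of the $s$ largest eigenvalues of $\Sigma$. It is convex, being the maximum of $\Pi:\Sigma$ over orthogonal projections of rank $s$. Therefore

$$\operatorname{top}_{d_{j-1}}(\Sigma_j)\le\operatorname{top}_{d_j}(\Sigma_j)\le\mathbb E[\operatorname{top}_{d_j}(\Sigma_{j+1})\mid\mathcal F_j].$$

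The first inequality drops only nonpositive eigenvalues. The second is Jensen's inequality. Since $\Sigma_j\preceq I$, iteration gives

$$(1-\delta)m-\operatorname{tr}A(\mathbb S)=\mathbb E\operatorname{tr}\Sigma_0\le\mathbb E\,d_j$$

for every $j$. Let $j\to\infty$ and use (19) and (20). As $\delta$ is arbitrary, (6) follows. ■

### C. Equivalence with Sensor Selection

We first simulate a policy by a scheme.

**Lemma 3.** *Fix a $k$–channel policy of finite risk and $\delta>0$. For all large $q$ there is a hand–off scheme whose risk and load exceed those of the policy by at most $\delta$. Its messages have at most $\frac k2\log q+C$ bits, and are empty if $k=0$.*

*Proof:* The case $k=0$ is immediate. Otherwise, truncating the estimates changes the risk arbitrarily little, so assume they are bounded. Write $\Pi_j=H_j^TH_j$, where $H_j$ has $k_j\le k$ orthonormal rows. Fix a large $R$ and a small $\epsilon$.

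During $[s_j,s_{j+1})$ the message contains a counter in

$$(\epsilon^2/\sqrt q)\,\mathbb Z^{k_j}\cap[-R,R]^{k_j}.$$

Each leader adds $H_j$ times its measurement increment, then rounds each coordinate randomly and without bias to an adjacent lattice point. Leaving the range sets a failure flag. By (3), the accumulated rounding error is a martingale with second moment at most $kC_0\epsilon^4$.

At time $s_{j+1}$ the current leader records which cell of a fixed grid of side $\epsilon$ contains the counter, and resets the counter. All later leaders replace the true reading by the same uniform point of this cell, generated from the seed. They follow the policy using these substitute readings, with a default reading after failure.

The recorded cells and the flag take $O(1)$ bits. Messages sent during $[s_j,s_{j+1})$ therefore have at most $\frac{k_j}2\log q+C$ bits. Service intervals that cross a grid time have total length $o(1)$.

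Condition on $X$, the seed of the policy, and the earlier substitutes. The true reading $H_j(Y_{s_{j+1}}-Y_{s_j})$ is Gaussian with covariance $(s_{j+1}-s_j)I$. The following statements hold uniformly in $q$ and $H_j$:

- Replacing this reading by a uniform point of its cell changes its law by $O(\epsilon)$ in total variation.
- The rounding error, of order $\epsilon^2$, changes the cell with probability tending to zero as $\epsilon\to0$.
- For almost every $X$, the probability of failure tends to zero as $R\to\infty$, by Doob's inequality.

There are finitely many readings. Hence the joint law of the signal, the policy seed and the substitutes can be made arbitrarily close in total variation to the joint law under the policy. The ranks are bounded, and by (2) the integrated loss is dominated by an integrable function of $X$. The risk and the mean rank are therefore approximated as required. ■

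*Proof of Theorem 1:* Lemma 3 gives $\limsup J_q(B_q)\le J^*(k)$. We prove the reverse inequality.

*Step 1: reduction to finitely many signal paths.* By (4), choose $\omega_q\to\infty$ with $\omega_q=o(\log q)$ so that every permitted message has $\kappa(M)\le k$. Since $\kappa(M)\le2|M|/\log q+o(1)$, it suffices to prove the lower bound with $\kappa(M)$ in place of the normalized length. We may again assume deterministic rules.

Approximate $h_t(X_t)$ in $L^p(\mathbb P\times dt)$ by a simple process that is constant on dyadic subintervals of $[0,T]$. By Minkowski's inequality, both optimal costs change arbitrarily little, uniformly in $q$. Estimates can now be restricted to a ball, so running costs are bounded.

Next approximate $g_t(X_t)$ in $L^2(\mathbb P\times dt)$ by such a process. By Girsanov's theorem and Pinsker's inequality, the joint law of signal and measurements changes in total variation by at most half the $L^2$ distance. Again both optimal costs change arbitrarily little, uniformly in $q$.

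We may thus assume that the drift $g_\theta(t)$ and the target $h_\theta(t)$ are determined by a finite–valued variable $\theta$, with prior $\gamma_0$. They are constant on the intervals $[j\epsilon,(j+1)\epsilon)$, where $\epsilon=T/N$ and $N$ is any large power of two. Constants below do not depend on $\epsilon$.

*Step 2: a dynamic program for policies.* Let

$$\mathcal C_k=\{\Sigma:0\preceq\Sigma\preceq I,\ \operatorname{tr}\Sigma\le k\},$$

and let $\mathcal N\subset\mathcal C_k$ be a finite $\sqrt\epsilon$–net. Diagonalization shows that every $\Sigma\in\mathcal C_k$ is a convex combination of orthogonal projections of rank at most $k$.

Sharing an interval of length $\epsilon$ among these projections uses mean rank $\operatorname{tr}\Sigma$. Relative to zero drift, the readings have likelihood ratios

$$\Lambda^\Sigma(\theta)=\exp\big(g_\theta\cdot\zeta-\tfrac\epsilon2g_\theta^T\Sigma g_\theta\big),$$

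where $\zeta$ is centred Gaussian with covariance $\epsilon\Sigma$. Here and below, $g_\theta$ and $h_\theta$ are evaluated on the current interval.

For a nonnegative weight vector $\gamma$ with total mass $|\gamma|$, define

$$c_j(\gamma,\Sigma)=\min_y\sum_\theta\gamma(\theta)|h_\theta-y|^p+\beta|\gamma|\operatorname{tr}\Sigma.$$

With products of vectors taken coordinatewise, set $V_N=0$ and

$$V_j(\gamma)=\min_{\Sigma\in\mathcal N}\big\{\epsilon c_j(\gamma,\Sigma)+\mathbb E\,V_{j+1}(\gamma\Lambda^\Sigma)\big\}.\tag{21}$$

The minimizers define a $k$–channel policy, so $V_0(\gamma_0)\ge TJ^*(k)$. Each $V_j$ is nondecreasing, homogeneous of degree one, and bounded by $C|\gamma|$.

*Step 3: the messages over one block.* Fix a scheme, and let $s_j$ be the first hand–off time at or after $j\epsilon$. The block lengths $\epsilon_j=s_{j+1}-s_j$ tend to $\epsilon$. Moving the jumps of $g_\theta$ and $h_\theta$ to the times $s_j$ changes the cost by $o(1)$, as in Step 1.

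Write $\mathbb E_0$ for expectation under zero drift, and let $\mathcal H_j=\sigma(M(s_0),\dots,M(s_j))$. Let $\gamma_j(\theta)$ be $\gamma_0(\theta)$ times the likelihood ratio of these messages. Then $\mathbb E_0|\gamma_j|=1$ and $\gamma_{j+1}=\gamma_j\Lambda_j$, where, with $y_j=Y_{s_{j+1}}-Y_{s_j}$,

$$\Lambda_j(\theta)=\mathbb E_0\big[\exp(g_\theta\cdot y_j-\tfrac{\epsilon_j}2|g_\theta|^2)\mid\mathcal H_{j+1}\big].$$

Put $\bar y_j=\mathbb E_0[y_j\mid\mathcal H_{j+1}]$ and $\epsilon_j\Sigma_j=\mathbb E_0[\bar y_j\bar y_j^T\mid\mathcal H_j]$. Then $0\preceq\Sigma_j\preceq I$. Given $\mathcal H_j$, the block is a hand–off scheme with a fixed initial message. After rescaling time it satisfies (3) with a larger constant. For fixed $\epsilon$, Theorem 3 gives, uniformly,

$$\epsilon_j\operatorname{tr}\Sigma_j\le\mathbb E_0\Big[\int_{s_j}^{s_{j+1}}\kappa(M(t))\,dt\,\Big|\,\mathcal H_j\Big]+o(1)\le k\epsilon_j+o(1).\tag{22}$$

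For large $q$ we can therefore choose an $\mathcal H_j$–measurable $\Sigma'_j\in\mathcal N$ within $2\sqrt\epsilon$ of $\Sigma_j$.

Under each $\theta$, the law of the increments in the block is within $C\sqrt\epsilon$ of Wiener measure in total variation. Running costs are bounded, so (22) implies, for large $q$,

$$T\cdot\mathrm{cost}\ge\sum_{j<N}\epsilon\,\mathbb E_0\,c_j(\gamma_j,\Sigma'_j)-C\sqrt\epsilon.\tag{23}$$

Now compare $\Lambda_j$ with $\Lambda^{\Sigma_j'}$, conditionally on $\mathcal H_j$. Both have mean $\mathbf 1$. Both have centred absolute third moments $O(\epsilon^{3/2})$, using Jensen's inequality for $\Lambda_j$. Expanding the exponential shows that $\Lambda_j(\theta)-1-g_\theta\cdot\bar y_j$ has $L^2$ norm $O(\epsilon)$. Consequently both vectors have covariance entries

$$\epsilon\,g_\theta^T\Sigma'_jg_{\theta'}+O(\epsilon^{3/2}).\tag{24}$$

*Step 4: comparison of costs.* Fix $\delta\in(0,1/2)$. Let $U$ be a random vector with a smooth density supported where all coordinates lie in $[1-\delta,1]$. Define $\widetilde V_j(\gamma)=\mathbb E\,V_j(\gamma U)$. Monotonicity, homogeneity and (21) give $\widetilde V_0\ge(1-\delta)V_0$ and

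$$\widetilde V_j(\gamma)\le\epsilon c_j(\gamma,\Sigma)+\mathbb E\,\widetilde V_{j+1}(\gamma\Lambda^\Sigma),\qquad\Sigma\in\mathcal N.\tag{25}$$

Consider the function $v\mapsto\widetilde V_j(\gamma v)$. A change of variables puts its derivatives on the density of $U$. Its derivatives of order at most three are thus bounded by $C_\delta|\gamma|$ on $|v-\mathbf 1|\le1/2$. Elsewhere the function is at most $C|\gamma||v|$. Its second order Taylor remainder at $\mathbf 1$ is therefore at most $C_\delta|\gamma||v-\mathbf 1|^3$ for all $v\ge0$.

By (24) and the third moment bounds, replacing $\Lambda^{\Sigma'_j}$ by $\Lambda_j$ in (25) gives

$$\widetilde V_j(\gamma_j)\le\epsilon c_j(\gamma_j,\Sigma'_j)+\mathbb E_0[\widetilde V_{j+1}(\gamma_{j+1})\mid\mathcal H_j]+C_\delta|\gamma_j|\epsilon^{3/2}.$$

Take expectations, sum over $j$, and use (23). For all large $q$, every scheme satisfies

$$T\cdot\mathrm{cost}\ge(1-\delta)\,TJ^*(k)-C_\delta\sqrt\epsilon.$$

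Let $q\to\infty$, then $\epsilon\to0$, then $\delta\to0$. ■

*Proof of Corollary 1:* Let $v(r)$ be the optimal policy risk at load at most $r$. Randomizing between policies shows that $v$ is convex. It is also finite and nonincreasing, and hence continuous at every $r>0$. Applying Lemma 3 at loads slightly below $r$ gives the upper bound.

For the lower bound, let $-\beta\le0$ be the slope of a supporting line to $v$ at $r$. At this price, $J^*(k)\ge v(r)+\beta r$. Every feasible scheme has risk at least $J_q(B_q)-\beta r$, and Theorem 1 finishes the proof. ■

**Remark 1.** *Theorem 1 also holds when hand–offs follow an independent Poisson process of rate $q$.*

*Proof:* Condition (3) holds with probability tending to one for a suitable $C_0$. Theorem 1 applies to every sequence of such schedules, so its convergence is uniform over them. Revealing the schedule to the nodes gives the lower bound. The scheme of Lemma 3 does not use future hand–off times, and its cost is bounded uniformly over all schedules. This gives the upper bound. ■

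### D. The Long–Run Error

*Proof of Theorem 2:* For integer $T$, let $v(T)=TJ^*(k)$ be the optimal total policy cost from the stationary law $\eta$. Let $v^-(T)$ be the minimum, over states $x$, of the corresponding cost when $X_0=x$ is known.

Restart a nearly optimal finite–horizon scheme every $T$ time units. Theorem 1 then gives $\limsup_q\bar J_q(B_q)\le v(T)/T$.

Conversely, divide the run of any scheme into windows of length $T$. Condition on the seed and on the signal state and message at the start of a window. What remains is a scheme for a known initial state. Theorem 1, applied to each of the finitely many states, gives $\liminf_q\bar J_q(B_q)\ge v^-(T)/T$.

It suffices to bound $v(T)-v^-(T)$ above, uniformly in $T$. Given $X_0=x$, the measure $\mathbb P\{Y_{[0,1]}\in\cdot\,,X_1=x'\}$ has a density $f_{x,x'}$ with respect to Wiener measure. By irreducibility and Girsanov's theorem it is strictly positive. Let $f=\min_{x,x'}f_{x,x'}$, and let $\alpha>0$ be its integral.

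On an enlarged space, introduce an event whose conditional probability, given the signal and measurements, is $\eta(X_1)f(Y)/f_{x,X_1}(Y)$. This event has probability $\alpha$. Given the event and $Y_{[0,1]}$, the state $X_1$ has law $\eta$, so the continuation of any policy on $[1,T+1]$ costs at least $v(T)$. On the complement, conditioning also on $X_1$ shows that it costs at least $v^-(T)$. Thus

$$\alpha v(T)+(1-\alpha)v^-(T)\le v^-(T+1)\le v^-(T)+C.$$

The last inequality follows by reading no channels during the final time unit. Hence $v(T)-v^-(T)\le C/\alpha$. Letting $T\to\infty$ proves both assertions. ■

## V. Discussion

Take $\beta=0$. If $B_q-\frac12\log q\to-\infty$, every scheme loses the target in a strong sense: its limiting risk is no better than the optimal risk without measurements. This applies however stable the exact filter may be. Above this threshold, the limiting risk can improve only when the budget passes a further multiple of $\frac12\log q$.

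For $p=2$, orthogonality converts Theorem 1 into a statement about the weak sense error of [3], here averaged over time and measurements:

$$\lim_{q\to\infty}\ \inf_{\text{schemes}}\ \frac1T\int_0^T\mathbb E\,\big|\widehat h_t-\mathbb E[h_t(X_t)\mid Y_{[0,t]}]\big|^2dt=J^*(k)-J^*(m).$$

All steps of the staircase can be distinct. Let the target be a static standard Gaussian vector in $\mathbb R^m$, with $g(x)=h(x)=x$ and $p=2$. Under any $k$–channel policy the posterior is Gaussian, and its precision matrix at time $t$ has trace at most $m+kt$. The mean square error is therefore at least $m^2/(m+kt)$. Rapid cycling through the coordinates approaches this value. Hence

$$J^*(0)=m,\qquad J^*(k)=\frac{m^2}{kT}\ln\Big(1+\frac{kT}m\Big),\quad1\le k\le m.$$

A constraint on mean length behaves differently from a constraint on peak length. The limiting risk in Corollary 1 is convex and continuous in $r>0$, so it has no steps. A fractional budget can be used by varying the number of counters in the message over time. In both cases the construction of Lemma 3 is asymptotically optimal. Its message holds a coarse record of the past and a few finely resolved sums of recent measurements.

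The results have several limitations. The number of channels and the model stay fixed as $q$ grows, and no rate of convergence is obtained. We do not identify the optimal error when $B_q-\frac k2\log q$ stays bounded for some $1\le k\le m$. Local computation is unrestricted, and the optimal sensing policy may be hard to compute. Finally, the message must be the only record of the past. If the identity of the next leader depends on the data, it has to be counted as part of the message.

## VI. Conclusions

For measurements in white Gaussian noise and frequent hand–offs, optimal compression of a leader node filter reduces to adaptive selection of linear sensor channels, at an exchange rate of $\frac12\log_2q$ bits per channel. Outside the transition windows, this determines the limiting finite–horizon $\mathbb L_p$ error for every signal satisfying the moment condition (2). With periodic hand–offs, it also determines the long–run error for irreducible finite–state Markov signals. The behaviour inside the windows remains open.

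## References

[1] F. Zhao, J. Shin, and J. Reich, "Information-driven dynamic sensor collaboration," *IEEE Signal Processing Magazine*, vol. 19, pp. 61–72, 2002.

[2] A. Ihler, J. Fisher, and A. Willsky, "Particle filtering under communication constraints," in *Proc. IEEE Workshop on Statistical Signal Processing*, 2005.

[3] B. N. Oreshkin and M. Coates, "Weak sense $\mathbb L_p$ error bounds for leader–node distributed particle filters," in *Proc. Int. Conf. Information Fusion*, 2008.

[4] B. N. Oreshkin and M. J. Coates, "Analysis of error propagation in particle filters with approximation," *Ann. Appl. Probab.*, vol. 21, pp. 2343–2378, 2011.

[5] C. M. Kreucher, A. O. Hero, K. D. Kastella, and M. R. Morelande, "An information based approach to sensor management in large dynamic networks," *Proc. IEEE*, vol. 95, pp. 978–999, 2007.

[6] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, pp. 828–835, 1969.

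[7] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[8] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. IEEE FOCS*, 2020.

[9] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," in *Proc. IEEE FOCS*, 2021; ECCC TR21-083.

[10] G. De Philippis and F. Rindler, "On the structure of $\mathcal A$-free measures and applications," *Ann. of Math.*, vol. 184, pp. 1017–1039, 2016.

[11] A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, and F. Rindler, "Dimensional estimates and rectifiability for measures satisfying linear PDE constraints," *Geom. Funct. Anal.*, vol. 29, pp. 639–658, 2019.

[12] L. Gennaioli and F. Rindler, "Concentration phenomena and the Vanishing Mass Conjecture," arXiv:2608.20899, 2026.

[13] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Related Fields*, vol. 117, pp. 1–16, 2000.

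[14] B. F. Jones, Jr., "A class of singular integrals," *Amer. J. Math.*, vol. 86, pp. 441–462, 1964.

[15] E. B. Fabes and N. M. Rivière, "Singular integrals with mixed homogeneity," *Studia Math.*, vol. 27, pp. 19–38, 1966.
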